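\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\def\C{\mathbb{C}}
\def\e{\mathrm{e}}
\def\cR{\mathcal{R}}
\def\Ht{\widetilde{h}}
\def\normi#1{\|#1\|_1}

\title{A short proof of the block matrix theorem\\
for the matrix $\varphi$-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Al-Mohy and Liu base their scaling and recovering algorithm on a theorem about
a block bidiagonal matrix $W$ built from a square matrix $A$ and a nilpotent
Jordan block. For $f$ analytic on an open set containing the origin and the
spectrum of $A$, the first block row of $f(W)$ consists of the normalized
Taylor remainders of $f$ evaluated at $A$. A short proof of this theorem is
given. The scalar recurrence for the remainders is evaluated at $W$, and
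multiplication by $W$ shifts block columns. No infinite series, formula for
the powers of $W$, contour integral, or limiting argument is needed, and the
spectrum of $A$ may lie outside the disc of convergence of the Taylor series.
The accompanying result on Pad\'e approximants is also proved, as is a formula
for the backward error of the method in exact arithmetic, valid when the
spectrum of the scaled matrix lies where the Pad\'e approximant to the
exponential has relative error less than one.
\end{abstract}

\section{Introduction}
Exponential integrators~\cite{hoos10} advance the solution of a stiff system
$y'=Ay+b(t,y)$, with $A\in\C^{n\times n}$, by forming linear combinations of
the actions of the matrices $\varphi_0(A),\dots,\varphi_p(A)$, where
\begin{equation}\label{def.phi}
  \varphi_0(z)=\e^z,\qquad
  \varphi_j(z)=\frac{1}{z^j}\Bigl(\e^z-\sum_{k=0}^{j-1}\frac{z^k}{k!}\Bigr),
  \quad j\ge1.
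\end{equation}
A well-established way to obtain these actions is to exponentiate a matrix
that has $A$ as its leading block. Saad~\cite[Prop.~2.1]{saad92} did this for
$\varphi_1$, Sidje~\cite[Thm.~1]{sidj98} for several $\varphi$-functions acting
on one vector, and Al-Mohy and Higham~\cite[Thm.~2.1]{alhi11} for general
linear combinations.

To obtain the matrices $\varphi_j(A)$ themselves, Al-Mohy and
Liu~\cite{alli26} work with
\begin{equation}\label{def.W}
  W=\begin{bmatrix}A&E\\0&J\end{bmatrix}
   =\begin{bmatrix}
      A&I&&\\ &0&\ddots&\\ &&\ddots&I\\ &&&0
    \end{bmatrix}\in\C^{n(p+1)\times n(p+1)},
\end{equation}
where $E=[\,I\ 0\ \cdots\ 0\,]$, $J=J_p(0)\otimes I$, and $J_p(0)$ is the
nilpotent Jordan block of order $p\ge1$. Their main
theorem~\cite[Thm.~2.1]{alli26} identifies the first block row of $f(W)$ for
every $f$ analytic on a connected open set containing the origin and the
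spectrum of $A$.\footnote{Numbered items of \cite{alli26} refer to its arXiv
version.} They apply it to the exponential, to a Pad\'e approximant, and to a
backward error function. More recently, Liu and Schweitzer~\cite{lisc26} have
used $W$ to analyze augmented Krylov methods.

The proof in~\cite{alli26} inserts $W$ into the Taylor series of $f$, computes
the off-diagonal block of every power of $W$, and sums the result. Our purpose
is to replace this computation by one observation: the recurrence that the
theorem asserts for $A$ also holds for $W$, and there it links each block to
its left neighbor. The results on $f(W)$ and on Pad\'e approximants are those
of Al-Mohy and Liu, and the ingredients of our argument are classical. Its
closest relative is the derivation of Opitz's formula~\cite{opit64} given by
de Boor~\cite[sect.~4]{debo05}. Our contribution is the shorter proof.

The theorem and its Pad\'e corollary are proved in section~\ref{sec.frame}.
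Section~\ref{sec.be} applies the theorem to the backward error of the scaling
and recovering method. We compare the proof with the existing ones in
section~\ref{sec.compare} and conclude in section~\ref{sec.concl}.

\section{Theoretical framework}\label{sec.frame}
Two basic properties of matrix functions are all that the main proof
requires~\cite[Thms.~1.13 and 1.15]{high08}. For functions analytic near the
spectrum of a square matrix $X$,
\begin{itemize}
\item[(a)] the map $u\mapsto u(X)$ preserves sums and products, sends a
  constant $c$ to $cI$, and sends $z$ to $X$;
\item[(b)] if $X$ is block upper triangular with diagonal blocks $X_{ii}$,
  then $u(X)$ is block upper triangular with diagonal blocks $u(X_{ii})$.
\end{itemize}

Let $f$ be analytic on an open set $U$ containing the origin, and put
$a_k=f^{(k)}(0)/k!$. The \emph{normalized Taylor remainders} $g_j$ of $f$ are
defined by
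\begin{equation}\label{def.g}
  f(z)=\sum_{k=0}^{j-1}a_kz^k+z^jg_j(z),\qquad j\ge0.
\end{equation}
Each $g_j$ is analytic on $U$, because its singularity at the origin is
removable. We have $g_0=f$, and comparing two consecutive instances
of~\eqref{def.g} gives
\begin{equation}\label{rec.g}
  g_i(z)=g_{i+1}(z)\,z+a_i,\qquad i\ge0.
\end{equation}
These are the functions that are specified in~\cite[Eq.~(2.4)]{alli26} by
their Taylor series.

\begin{theorem}[Al-Mohy and Liu]\label{thm.main}
Let $A\in\C^{n\times n}$, let $p\ge1$, and let $f$ be analytic on an open set,
not necessarily connected, that contains the origin and the spectrum of $A$.
With $W$ as in~\eqref{def.W}, the first block row of $f(W)$ is
\[
  \begin{bmatrix} g_0(A)&g_1(A)&\cdots&g_p(A)\end{bmatrix},
\]
where $g_0=f$ and
\begin{equation}\label{rec.A}
  g_i(A)=Ag_{i+1}(A)+\frac{f^{(i)}(0)}{i!}I,\qquad i=0\colon p-1.
\end{equation}
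\end{theorem}

\begin{proof}
The eigenvalues of $W$ are those of $A$ and zero, so by (a) we may evaluate
\eqref{rec.g} at both $A$ and $W$. At $A$ it is~\eqref{rec.A}. At $W$ it reads
$g_i(W)=g_{i+1}(W)\,W+a_iI$. Number the blocks from $0$ to $p$. For
$1\le j\le p$, the $j$th block column of a product $XW$ is the $(j-1)$st block
column of $X$, and the $(0,j)$ block of $a_iI$ is zero. Hence
$[g_i(W)]_{0,j}=[g_{i+1}(W)]_{0,j-1}$. Using this $j$ times and then (b), we
obtain
\[
  [f(W)]_{0,j}=[g_1(W)]_{0,j-1}=\cdots=[g_j(W)]_{0,0}=g_j(A),
  \qquad j=0\colon p. \qedhere
\]
\end{proof}

The remaining block rows of $f(W)$ are $[\,0\ \ f(J)\,]$ by (b), and
\eqref{def.g} with $J^p=0$ gives
\begin{equation}\label{f.J}
  f(J)=\sum_{k=0}^{p-1}a_kJ^k.
\end{equation}

For $f=\exp$, the remainders are the functions~\eqref{def.phi}. We next take
$f$ to be a Pad\'e approximant. Recall that $P/D$ is the $[k/m]$ Pad\'e
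approximant to $\varphi$ if $\deg P\le k$, $\deg D\le m$, $D(0)=1$, and
$\varphi-P/D=O(z^{k+m+1})$. Fix $m\ge0$ and let $\cR=P/D$ be the $[m+p/m]$
Pad\'e approximant to the exponential. Its classical error
expansion~\cite[Eq.~(10.24)]{high08} is
\begin{equation}\label{pade.err}
  \e^z-\cR(z)=\gamma z^{\ell}+O(z^{\ell+1}),\qquad
  \ell=2m+p+1,\quad
  \gamma=\frac{(-1)^m(m+p)!\,m!}{(\ell-1)!\,\ell!}.
\end{equation}

\begin{corollary}[{\cite[Cor.~2.2]{alli26}}]\label{cor.pade}
For $j=0\colon p$, the $j$th remainder $\cR_j$ of $\cR$ is the $[m+p-j/m]$
Pad\'e approximant to $\varphi_j$. These approximants have the common
denominator $D$ and satisfy
\[
  \varphi_j(z)-\cR_j(z)=\gamma z^{\ell-j}+O(z^{\ell-j+1}),\qquad
  \cR_j(z)=z\cR_{j+1}(z)+\frac1{j!}\quad(j<p).
\]
\end{corollary}

\begin{proof}
By~\eqref{pade.err}, $\cR$ and $\exp$ have the same Taylor coefficients up to
degree $p$. The recurrence is therefore~\eqref{rec.g}. With
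$T_j=\sum_{k<j}z^k/k!$, we also have
\[
  \cR_j=\frac{(P-DT_j)/z^j}{D},\qquad
  \varphi_j-\cR_j=\frac{\e^z-\cR}{z^j}.
\]
The polynomial $P-DT_j=D(\cR-T_j)$ has degree at most $m+p$ and is divisible
by $z^j$, so $\cR_j$ has the required degrees. The second identity
and~\eqref{pade.err} give the error expansion, whose order is
$\ell-j=(m+p-j)+m+1$.
\end{proof}

\section{Backward error analysis}\label{sec.be}
This section shows that Theorem~\ref{thm.main} also delivers the backward
error of the method. The approach is that of~\cite[sect.~3]{alli26}, which in
turn follows~\cite{almo24} and~\cite{alhi09}. Arithmetic is assumed to be
exact.

Given an integer $s\ge0$, the method~\cite[Alg.~2.1]{alli26} sets $X=2^{-s}A$
and $F_j=\cR_j(X)$ for $j=0\colon p$. It then performs $s$ times the
double-argument update~\cite{skwr09}
\begin{equation}\label{double}
  F_j\gets 2^{-j}\Bigl(F_0F_j+\sum_{k=1}^{j}\frac{F_k}{(j-k)!}\Bigr),
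  \qquad j=0\colon p,
\end{equation}
with the old values on the right. Define
\[
  \Lambda=\{\,z\in\C: D(z)\ne0,\ |\e^{-z}\cR(z)-1|<1\,\},\qquad
  h(z)=\log\bigl(\e^{-z}\cR(z)\bigr),
\]
where $\log$ is the principal logarithm. The set $\Lambda$ is open and
contains the origin, and $h$ is analytic on it. By~\eqref{pade.err},
$h(z)=\sum_{k\ge\ell}c_kz^k$ near the origin, with $c_\ell=-\gamma$. Every
matrix in the set $\Omega^{(n)}_{m,p}$ of~\cite[Thm.~3.1]{alli26} has its
spectrum in $\Lambda$.

Since several functions now occur together, we write $S^jf$ for the remainder
$g_j$ of $f$. We use the composition rule
$(u\circ v)(X)=u(v(X))$~\cite[Thm.~1.17]{high08}, and the following
consequence of~\eqref{def.g}:
\begin{equation}\label{scale}
  f(z)=u(\lambda z)\quad\Longrightarrow\quad
  (S^jf)(z)=\lambda^j(S^ju)(\lambda z).
\end{equation}

\begin{theorem}\label{thm.be}
Suppose that the spectrum of $X=2^{-s}A$ lies in $\Lambda$. Then
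$\cR(X)=\e^{X+h(X)}$, and the output $[\,F_0\ \cdots\ F_p\,]$ of the method is
the first block row of
\[
  \exp\begin{bmatrix}A+\Delta A&E+\Delta E\\0&J\end{bmatrix},
\]
where $\Delta A=2^sh(X)$ and the blocks of $\Delta E$ are
\begin{equation}\label{dE}
  (\Delta E)_j=2^{-s(j-1)}(S^jh)(X),\qquad j=1\colon p.
\end{equation}
\end{theorem}

\begin{proof}
The first claim holds because $\cR(z)=\e^{z+h(z)}$ on $\Lambda$. Put
$r_i(z)=\cR(2^{-i}z)^{2^i}$, which is analytic on $2^i\Lambda$ and equals
$\e^z+O(z^\ell)$. We show that $F_j=(S^jr_i)(2^iX)$ after $i$ updates. This is
true for $i=0$. Assume it for $i$, and let $V$ be the matrix~\eqref{def.W}
with $2^iX$ in place of $A$. By Theorem~\ref{thm.main} and~\eqref{f.J},
$r_i(V)$ has first block row $[\,F_0\ \cdots\ F_p\,]$ and trailing block
$\e^J$. The $(0,j)$ block of $r_i(V)^2$ is therefore the expression in
parentheses in~\eqref{double}. Since $r_i(z)^2=r_{i+1}(2z)$,
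Theorem~\ref{thm.main} and~\eqref{scale} show that this block is also
$2^j(S^jr_{i+1})(2^{i+1}X)$, which completes the induction.

The output is thus the first block row of $r_s(W)=\e^{W+\eta(W)}$, where
$\eta(z)=2^sh(2^{-s}z)$. We have $\eta(J)=0$ by~\eqref{f.J}, since $\ell>p$.
By Theorem~\ref{thm.main} and~\eqref{scale}, the $(0,j)$ block of $\eta(W)$ is
$2^{s-sj}(S^jh)(X)$ for $j=0\colon p$.
\end{proof}

The factor $2^{-s(j-1)}$ in~\eqref{dE} is absent from the corresponding
formula in~\cite[sect.~3]{alli26}. As it is at most one, omitting it does no
harm to an upper bound.

\begin{corollary}\label{cor.bound}
Let $\theta>0$ be such that the disc $|z|\le\theta$ lies in $\Lambda$ and
$\normi{X^k}\le\theta^k$ for all $k\ge2m+1$. With
$\Ht(\theta)=\sum_{k\ge\ell}|c_k|\theta^k$,
\[
  \normi{\Delta A}\le\frac{\Ht(\theta)}{\theta}\normi{A},\qquad
  \normi{\Delta E}\le\max_{1\le j\le p}2^{-s(j-1)}\frac{\Ht(\theta)}{\theta^j}.
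\]
\end{corollary}

\begin{proof}
The spectral radius of $X$ is at most $\theta$, and the series for $h$ has
radius of convergence greater than $\theta$. Hence Theorem~\ref{thm.be}
applies and $(S^jh)(X)=\sum_{k\ge\ell}c_kX^{k-j}$. For $1\le j\le p$, every
exponent in this sum is at least $2m+1$, so its norm is at most
$\Ht(\theta)/\theta^j$. Now use~\eqref{dE} and $\Delta A=A\,(S^1h)(X)$.
\end{proof}

The condition on the powers holds if $\theta\ge\normi{X}$. It also holds if
\[
  \theta\ge\alpha_r(X):=
  \max\bigl(\normi{X^r}^{1/r},\normi{X^{r+1}}^{1/(r+1)}\bigr),
  \qquad r(r-1)\le2m+1,
\]
because every $k\ge r(r-1)$ is a nonnegative integer combination of $r$ and
$r+1$; this device is due to Al-Mohy and Higham~\cite[sect.~4]{alhi09}.

The bound~\cite[Eq.~(3.11)]{alli26} allows $r(r-1)\le2m+p+1$ for some pairs
$(m,p)$, among them $(12,5)$. We do not claim this larger range, as it can fail
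for $\Delta E$. Take $m=12$, $p=5$, $r=6$, $s=0$, and $L\ge1$. For
$i=0\colon29$, set $d_i=1$ if $i$ is a nonnegative integer combination of $6$
and $7$, and $d_i=L$ otherwise. Let $X$ be the $30\times30$ matrix whose only
nonzero entries are $x_{i,i+1}=d_{i+1}/d_i$. The nonzero entries of $X^k$ are
$d_{i+k}/d_i$, so $\alpha_6(X)=1$, $\normi{X^{29}}=L$, and $X^{30}=0$. Thus
$(\Delta E)_1=-\gamma X^{29}$ has norm $|\gamma|L$, which is unbounded although
$\alpha_6(X)$ is fixed. This example has no bearing on
Theorem~\ref{thm.main}.

\section{Proposed and existing proofs}\label{sec.compare}
We now set the proof of Theorem~\ref{thm.main} beside the other routes to the
result that are known to us.

\subsection{The new proof}
The proof uses the recurrence~\eqref{rec.g}, the position of the identity
blocks in $W$, and properties (a) and (b). No off-diagonal block is ever
computed, since each is moved to the diagonal, where its value is known.
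Singular and defective matrices need no separate treatment.

None of these ingredients is new. The recurrence is Horner's rule for the
divided differences $g_j(z)=f[z,0,\dots,0]$, with $j$ zeros; see
\cite[Eq.~(34)]{debo05}. The shifting of columns is the mechanism behind the
textbook formula for a function of a Jordan block. The use of property (a) with
a bidiagonal matrix to relate divided differences appears
in~\cite[sect.~4]{debo05}. The step that we have not seen in earlier proofs is
the evaluation of~\eqref{rec.g} at $W$.

\subsection{Existing proofs}
Al-Mohy and Liu~\cite{alli26} write the off-diagonal block of $f(W)$ as the
double sum $\sum_ka_k\sum_jA^{k-j}EJ^{j-1}$, evaluate the inner sum in the two
cases $k\ge p$ and $k<p$, and recognize the series of the $g_j$. This requires
the Taylor series of $f$ to converge at $W$. It does so for the exponential,
but not under the hypotheses of the theorem, as $f(z)=1/(1-z)$ and $A=2$ show.
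The general case can be recovered by an additional step, in which $f$ is
replaced by a Hermite interpolant whose remainders agree with those of $f$ on
the spectrum of $A$.

The Cauchy integral for the off-diagonal block~\cite[Def.~1.1]{almo24} gives a
second route. After inverting $zI-J$, one finds that the $(0,j)$ block of
$f(W)$ is
\[
  \frac1{2\pi\mathrm{i}}\int_\Gamma f(z)\,z^{-j}(zI-A)^{-1}\,\mathrm{d}z,
\]
where $\Gamma$ encloses the origin and the spectrum of $A$. One must then
substitute~\eqref{def.g} and show that the Taylor polynomial contributes
nothing to the integral.

A third route starts from Opitz's formula~\cite{opit64},
\cite[Prop.~25]{debo05}, which expresses a function of a bidiagonal matrix with
unit off-diagonal entries as a table of divided differences. With repeated
nodes, it contains the case $n=1$ of the theorem. One must first prove that
formula, which de Boor does by interpolation at distinct nodes and continuity,
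and then pass from a scalar to the matrix $A$. The case of a single appended
column is also treated by Higham~\cite[sect.~1.3]{high08}.

\section{Conclusions}\label{sec.concl}
The block matrix theorem of Al-Mohy and Liu follows from evaluating the
recurrence for the Taylor remainders at the augmented matrix and reading off
one block. The argument covers every function analytic near the origin and the
spectrum of $A$. The same theorem accounts for the recovering phase of the
method and gives its backward error in exact arithmetic, provided that the
spectrum of the scaled matrix lies in $\Lambda$. Rounding errors and the
selection of the parameters $m$ and $s$ have not been considered here.

\end{document}
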